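# Exact Dimensional Collapse of Optimal Prototype Banks

Claude

*Autonomous unpublished manuscript*

## Abstract

Prototype readout layers and vector quantizers describe an embedding through a bank of $K$ reference vectors in dimension $m$. This paper determines, up to constant factors, how many of these dimensions an optimal bank occupies when the embeddings are Gaussian with a power-law spectrum. Boltzmann assignments at any temperature are allowed, including hard assignments.

Three results are proved. First, for every Gaussian law, an optimal bank has *no dead codes*, and at low temperature its prototypes are separated. Second, the bank nevertheless *collapses in dimension*: all its coordinates vanish exactly along principal directions whose variance lies below an explicit level. For eigenvalues decaying like $j^{-b}$, an optimal hard bank spans $\Theta(\log K)$ dimensions. No upper bound better than $K-1$ appears to have been known. Third, the *critical dimension conjecture* of Luschgy and Pagès, which predicts $(2/b+o(1))\log K$ dimensions, is false for every $b>1$, including the case of Brownian motion. The ratio of the dimension to $\log K$ eventually exceeds $2/b$ by an amount of exact order $b^{-2}$.

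## 1. Introduction

Learned codebooks [3] and prototype readout layers [1, 2] compress the output of an encoder by comparing it with a finite bank of vectors. Their best-known failures are merged prototypes and unused codes. Practice also points to an effect of dimension: large codebooks are used much more fully when the codes are low dimensional [4, 5].

Cirrincione and Kumar [1] propose a layer with Boltzmann assignments as a remedy for collapse. Among its limitations they list the absence of a rule for choosing $K$ and $m$, and of a theory relating bank size, separation and the dimensionality of the embeddings.

A precise form of this question has long been open in quantization theory. For a Gaussian law, an optimal bank spans a leading principal subspace [6, 7], whose dimension $d_K$ is called the *critical dimension*. For eigenvalues regularly varying with index $-b$, Luschgy and Pagès found the sharp asymptotic distortion, proved that $d_K$ grows at least logarithmically, and conjectured [8, 9] that

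$$d_K\sim \frac2b\log K. \tag{1}$$

This is the number of active coordinates in Shannon's reverse water-filling. For Brownian motion it reads $d_K\sim\log K$, which agrees with numerical computations [10]. Distortion estimates do not bound $d_K$ from above, because an arbitrarily small perturbation can give a bank full rank.

This paper proves that (1) has the right order and the wrong constant. Its results are the following.

1. **Separation and utilisation** (Section 4.2). For every Gaussian law, the imbalance of code usage and the distance between prototypes are bounded in terms of one spectral quantity.

2. **Utilisation limits dimension** (Section 4.3). At positive temperature, a local minimiser that uses a weak principal direction must contain an almost dead code.

3. **Exact collapse theorem** (Section 4.4). A non-asymptotic inequality, valid for all spectra, bank sizes and temperatures, bounds the last principal direction that an optimal bank can use.

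4. **A rule for the prototype dimension** (Section 5.1). For power-law spectra the bank has dimension of order $\min(\log K,n_T)$, where $n_T$ counts the eigenvalues that are at least half the temperature.

5. **Disproof of the critical dimension conjecture** (Section 5.2). With an absolute constant $c>0$,
$$\frac2b+\frac{c}{b^2}\le\liminf_{K\to\infty}\frac{d_K}{\log K}\le\limsup_{K\to\infty}\frac{d_K}{\log K}\le\frac2b+\frac6{b^2}.$$

Sections 2 and 3 give the background and definitions, and Sections 4 and 5 contain the theorems. Section 6 compares them with earlier work. Sections 7 and 8 discuss their scope. The longest proof is in Appendix A.

## 2. Background

### 2.1 Boltzmann assignments and the free energy

The embedding $Z$ has a centred Gaussian law $\mu$ on a separable Hilbert space of dimension $m\le\infty$. Its covariance has summable eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Coordinates refer to an orthonormal eigenbasis $(e_j)$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences.

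For a bank $P=(p_1,\dots,p_K)$ with $K\ge2$ and a temperature $T\ge0$, the free energy is

$$\mathcal F_T(P)=\min_q\ \mathbb E\sum_{k}q_k(Z)\big(\|Z-p_k\|^2+T\log q_k(Z)\big). \tag{2}$$

The minimum is over measurable assignment rules with values in the probability simplex. For $T>0$ it is attained by

$$q_k(z)=\frac{e^{-\|z-p_k\|^2/T}}{\sum_l e^{-\|z-p_l\|^2/T}},$$

and $\nabla_{p_k}\mathcal F_T=2\,\mathbb E[q_k(Z)(p_k-Z)]$. This is also the gradient of the competitive loss $\mathcal L_q=\mathbb E\sum_kq_k\|Z-p_k\|^2$ of [1, 2] when gradients are stopped at the assignments. That form of training therefore descends $\mathcal F_T$.

For $T=0$, $q_k$ is the indicator of the Voronoi cell $W_k$, and $\mathcal F_0=\mathcal L_q=\mathbb E\min_k\|Z-p_k\|^2$ is the usual quantization error.

A bank is *optimal* if it minimises $\mathcal F_T$. Optimal banks exist. Along a suitable minimising sequence, each prototype converges weakly or escapes to infinity. Fatou's lemma then applies, and escaped prototypes can be put back anywhere without increasing (2).

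### 2.2 Quantization of Gaussian laws

The spectrum is a *power law of exponent $b>1$* if $m=\infty$ and $\lambda_{\lceil xj\rceil}/\lambda_j\to x^{-b}$ as $j\to\infty$, for every $x>0$. Brownian motion in $L^2[0,1]$ has $b=2$.

**Fact 1** (Optimal hard banks [7, 8]; see also [6, 11]). *Let $T=0$ and let $P$ be optimal.*

*(i) The prototypes are distinct, each cell has positive probability, and $p_k=\mathbb E[Z\mid Z\in W_k]$.*

*(ii) If the span of $P$ has dimension $d$, it is spanned by eigenvectors belonging to $\lambda_1,\dots,\lambda_d$.*

*(iii) For a power law, $\mathcal F_0(P)=O(\ell\lambda_\ell)$ with $\ell=\lceil\log K\rceil$.*

### 2.3 Standard inequalities

**Fact 2** ([15, 16, 17]). *Let $\xi$ be standard Gaussian in $\mathbb R^d$.*

*(i) Marginals of log-concave laws are log-concave. A centred log-concave real variable satisfies $(\mathbb EY^+)^2\ge c\,\mathbb EY^2$.*

*(ii) If $g$ is 1-Lipschitz, then $g(\xi)$ has variance at most 1. It deviates from its mean by at least $x$, in a given direction, with probability at most $e^{-x^2/2}$.*

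*(iii) For $a_j\in[0,1]$ and $0<\eta\le1$, $\ \mathbb P(|\sum_ja_j(\xi_j^2-1)|>\eta d)\le2e^{-\eta^2d/8}$.*

*(iv) For probability measures $\pi',\pi$ and an event $E$, $\ \mathrm{KL}(\pi'\|\pi)\ge\pi'(E)\log(1/\pi(E))-\log2$.*

## 3. The Prototype Bank

### 3.1 Diagnostics

**Definition 1** (Usage, separation, dimension and depth). The *usage* of $p_k$ is $u_k=\mathbb Eq_k(Z)$, with extreme values $u_{\min}\le1/K\le u_{\max}$. The *separation* is $\mathcal S(P)=\min_{k\ne l}\|p_k-p_l\|^2$. The *dimension* $d(P)$ is the dimension of the span of $P$. The *depth* $n(P)$ is the supremum of the indices $j$ with $p_{kj}\ne0$ for some $k$, and is zero if there are none.

Clearly $d(P)\le n(P)$. The soft centroid $\sum_kq_k(z)p_k$ returned by the layer always lies in the span of $P$, so the same bounds apply to it.

### 3.2 The resolution level

For $\theta>0$ define

$$\Psi(\theta)=\frac12\sum_{j:\lambda_j>\theta}\Big(\log\frac{\lambda_j}{\theta}-1+\frac\theta{\lambda_j}\Big).$$

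This is the relative entropy cost of reducing every variance of $\mu$ to at most $\theta$. It decreases continuously from $\infty$ to $0$ on $(0,\lambda_1]$. The *resolution level* $\theta_K$ is defined by $\Psi(\theta_K)=\log K$. The first term of the sum shows that

$$\lambda_1/(eK^2)\le\theta_K\le\lambda_1. \tag{3}$$

In a fixed finite dimension, $\theta_K\asymp K^{-2/m}$. For a power law, Riemann sums dominated by Potter's bounds give, for each fixed $\alpha\ge1$,

$$\frac{\Psi(\alpha\lambda_n)}n\longrightarrow\frac12\int_0^{\alpha^{-1/b}}\big(\alpha x^b-1-\log(\alpha x^b)\big)\,dx=\alpha^{-1/b}\frac{b^2}{2(b+1)}. \tag{4}$$

In that case $\theta_K=(\log K)^{-b+o(1)}$.

## 4. Theoretical Analysis

### 4.1 The entropy of a cell

Write $\mu_k=q_k\mu/u_k$ for the law of the embeddings assigned to $p_k$, and $\sigma_k^2$ for its largest coordinate variance. The mean of $\mu_k$ is $p_k$ at every stationary bank with $T>0$, and at every optimal bank with $T=0$.

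**Proposition 1** (Cell entropy). *If $\mu_k$ has mean $p_k$, then*

$$\frac12\sum_j\frac{p_{kj}^2}{\lambda_j}+\Psi(\sigma_k^2)\le\log\frac1{u_k}. \tag{5}$$

*Proof.* Since $q_k\le1$, we have $\mathrm{KL}(\mu_k\|\mu)\le\log(1/u_k)$. Since $\mu$ is a product measure, this divergence is at least the sum of the divergences of the coordinate marginals.

Gaussian laws maximise entropy for a given variance. A marginal with variance $v_j$ therefore contributes at least

$$\frac12\Big(\frac{p_{kj}^2}{\lambda_j}+\frac{v_j}{\lambda_j}-1-\log\frac{v_j}{\lambda_j}\Big).$$

The function $x-1-\log x$ is nonnegative and decreases on $(0,1]$. As $v_j\le\sigma_k^2$, summing gives (5). ∎

### 4.2 Separation and utilisation

**Theorem 1** (Usage and separation bounds). *For every $T\ge0$, an optimal bank satisfies*

$$\frac{u_{\max}}{u_{\min}}\le C\,\frac{\lambda_1}{\theta_K}\log K,\qquad \log\frac e{u_{\min}}\le C\log K, \tag{6}$$

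*and, for all $k\ne l$,*

$$\min(u_k,u_l)\big(\|p_k-p_l\|^2+T\log K\big)\ge c\,u_{\max}\theta_K. \tag{7}$$

*In particular, $\mathcal S(P)\ge c\,\theta_K-T\log K$.*

*Proof.* Fix $i$ with $u_i=u_{\max}$. By (5), $\sigma_i^2\ge\theta_K$. We add one prototype, delete another, and bound the change in (2) using explicit assignment rules.

*Adding a prototype.* Let $j$ be a coordinate of variance $\sigma_i^2$ under $\mu_i$, and put $Y=Z_j-p_{ij}$. The function $q_i$ is log-concave and depends on finitely many linear forms. Hence $Y$ is centred and log-concave under $\mu_i$.

Add the prototype $p_i+te_j$, where $t=\mathbb E_{\mu_i}Y^+$, and give it the share $q_i\mathbf 1_{Y>0}$. The entropy term is unchanged. By Fact 2(i), the distortion falls by at least

$$u_i(2t\,\mathbb E_{\mu_i}Y^+-t^2)=u_it^2\ge c\,u_i\theta_K.$$

Alternatively, duplicate $p_i$ and divide $q_i$ equally, which gains $Tu_i\log2$. The better of the two options gains at least $c\,u_{\max}(\theta_K+T)$.

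*Deleting a prototype.* Next delete $p_k$, where $k\ne i$, and give its share to $p_l$, where $l\ne k$. Since $p_k$ is the mean of $\mu_k$, the distortion rises by $u_k\|p_k-p_l\|^2$.

For $x,y\ge0$ with $x+y\le1$,

$$(x+y)\log(x+y)-x\log x-y\log y\le x\log(e/x).$$

By Jensen's inequality, the entropy term therefore rises by at most $Tu_k\log(e/u_k)$. Optimality of $P$ now gives

$$u_k\big(\|p_k-p_l\|^2+T\log(e/u_k)\big)\ge c\,u_{\max}(\theta_K+T). \tag{8}$$

*Consequences.* Choose $k\ne i$ with $u_k=u_{\min}$. By (5), every prototype has squared norm at most $2\lambda_1\log(1/u_{\min})$. Since $\theta_K\le\lambda_1$, inequalities (8) and (3) yield

$$u_{\min}\log\frac e{u_{\min}}\ge c\,u_{\max}\frac{\theta_K+T}{8\lambda_1+T}\ge c\,u_{\max}\frac{\theta_K}{\lambda_1}\ge cK^{-3}.$$

The left side is at most $2\sqrt{u_{\min}}$. This proves the second bound in (6), and the first follows.

Finally, label any pair so that $u_k\le u_l$ and $k\neq i$. Then (8) and (6) give (7). ∎

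**Remark 1.** For a power law, every usage is within a factor $(\log K)^{b+1+o(1)}$ of $1/K$.

### 4.3 Local stability

The next result is the main step towards collapse. A prototype can have a component along a weak direction only if its cell has a large boundary relative to its mass. Stability forces such a boundary to lie close to the prototype, where there is little Gaussian mass.

**Proposition 2** (Utilisation limits depth). *Let $P$ be a local minimiser of $\mathcal F_T$ with $T>0$, or an optimal bank with $T=0$. Then its depth $n$ is finite. Suppose $n\ge1$, choose $k$ maximising $|p_{kn}|$, and put $s=\min_{l\ne k}\|p_l-p_k\|$. Then $\lambda_n\ge T/2$ and*

$$u_k\le2\lambda_nM\,e^{-\Psi(2\lambda_n)} \tag{9}$$

*for each of the following values of $M$ that applies:*

*(a) $M=1/(2T)$, if $T>0$;*

*(b) $M=4s^{-2}\big(n+1+\frac12\log(1/u_k)\big)$, if $s^2\ge2T\log K$.*

*Proof.* *Finite depth.* For $T=0$ this follows from Fact 1(ii). For $T>0$, stationarity and Gaussian integration by parts give, for all $i$ and $j$,

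$$u_ip_{ij}=\mathbb E[q_iZ_j]=\lambda_j\mathbb E[\partial_jq_i]=\frac{2\lambda_j}T\sum_l\mathbb E[q_iq_l]\,(p_{ij}-p_{lj}). \tag{10}$$

Multiplying by $p_{ij}$ and summing over $i$ yields

$$\sum_iu_ip_{ij}^2=\frac{2\lambda_j}T\Big(\sum_iu_ip_{ij}^2-\mathbb E\big(\textstyle\sum_iq_ip_{ij}\big)^2\Big).$$

Thus every coordinate used by the bank has $\lambda_j\ge T/2$, and there are finitely many such coordinates.

For banks in $\mathbb R^n$, the remaining coordinates add only a constant to $\mathcal F_T$. We may therefore work in $\mathbb R^n$. Let $f$ be the density of $\mu$ there, and put $y=z-p_k$.

*The boundary measure.* For $l\ne k$ define

$$d\omega_l=\frac2Tq_kq_l\,f\,dz\quad(T>0),\qquad d\omega_l=\frac{f\,dS_{kl}}{\|p_l-p_k\|}\quad(T=0),$$

where $dS_{kl}$ is surface measure on the common face of $W_k$ and $W_l$. Put $\omega=\sum_{l\ne k}\omega_l$, and write $|\omega|$ for total mass. In both cases

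$$u_kp_{kn}=\lambda_n\sum_{l\ne k}|\omega_l|\,(p_{kn}-p_{ln}).$$

For $T>0$ this is (10). For $T=0$ it follows from $z_nf=-\lambda_n\partial_nf$ and the divergence theorem on $W_k$. Since $|p_{kn}|$ is maximal and nonzero,

$$|\omega|\ge u_k/\theta,\qquad\text{where }\theta=2\lambda_n. \tag{11}$$

*The second variation.* The gradient of $\mathcal F_T$ in $p_k$ is $-2\int q_k\,y\,f\,dz$. For $T>0$ we have $\nabla_{p_k}q_k=\frac2Tq_k(1-q_k)y$. For $T=0$, moving $p_k$ with velocity $v$ moves the face shared with $W_l$ outward at speed $\langle y,v\rangle/\|p_l-p_k\|$, as in the usual Hessian computation for Voronoi energies [14].

In both cases the Hessian in $p_k$ is $2u_kI-2\int yy^\top d\omega$. Local minimality gives

$$\int yy^\top d\omega\preceq u_kI. \tag{12}$$

*A Gaussian test function.* Let $B$ be diagonal with entries $(1/\theta-1/\lambda_j)^+$. Put $h=\exp(-\frac12y^\top By)$ and $J=\int hf\,dz$. Jensen's inequality, (11) and (12) imply

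$$\int h\,d\omega\ge|\omega|\exp\Big(-\frac{u_k\operatorname{tr}B}{2|\omega|}\Big)\ge\frac{u_k}\theta\,e^{-\theta\operatorname{tr}B/2}.$$

A direct Gaussian integral gives $J\le\prod_{\lambda_j>\theta}(\theta/\lambda_j)^{1/2}$, so $Je^{\theta\operatorname{tr}B/2}\le e^{-\Psi(\theta)}$. To obtain (9) it remains to show that

$$\int h\,d\omega\le MJ.$$

In case (a) this follows from $q_k(1-q_k)\le1/4$.

*Case (b).* By (5),

$$\langle y,\nabla\log(hf)\rangle\le-\sum_j\frac{y_j(y_j+p_{kj})}{\lambda_j}\le\sum_j\frac{p_{kj}^2}{4\lambda_j}\le\frac12\log\frac1{u_k}.$$

Consequently,

$$\int q_k\operatorname{div}(yhf)\,dz\le\Big(n+\frac12\log\frac1{u_k}\Big)J. \tag{13}$$

If $T=0$, the outward normal component of $y$ on the face shared with $W_l$ is $\|p_l-p_k\|/2$. The left side of (13) is then at least $\frac{s^2}2\int h\,d\omega$, which suffices.

If $T>0$, write $q_k=(1+e^{\Delta/T})^{-1}$, where

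$$\Delta(z)=T\log\sum_{l\ne k}e^{(\|z-p_k\|^2-\|z-p_l\|^2)/T}.$$

The exponents are affine in $z$, so $\Delta$ is convex. Also $\Delta(p_k)\le T\log K-s^2\le-s^2/2$. Hence $\langle y,\nabla\Delta(z)\rangle\ge\Delta(z)+s^2/2$. Using $q_k(1-q_k)|\Delta|/T\le1$, we obtain

$$-\langle y,\nabla q_k\rangle=\frac{q_k(1-q_k)}T\langle y,\nabla\Delta\rangle\ge\frac{s^2}4\cdot\frac2Tq_k(1-q_k)-1.$$

Multiply by $hf$ and integrate by parts. The left side of (13) is then at least $\frac{s^2}4\int h\,d\omega-J$, which proves case (b). ∎

**Remark 2.** Case (a) applies to every local minimum that training can reach. For a power law, (4) shows that a local minimiser of depth $n$ has a code with usage $T^{-1}e^{-\Omega(n)}$. If the temperature and all usages are at least a fixed negative power of $K$, the bank therefore has dimension $O(\log K)$.

### 4.4 The collapse theorem

**Theorem 2** (Exact dimensional collapse). *For every Gaussian law, every $K\ge2$ and every $T\ge0$, an optimal bank of depth $n\ge1$ satisfies*

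$$\lambda_n\ge\frac T2\qquad\text{and}\qquad\Psi(2\lambda_n)\le\log K+\log(n+\log K)+C. \tag{14}$$

*Proof.* The first bound is part of Proposition 2. The second is immediate if $2\lambda_n\ge\theta_K$, so assume $2\lambda_n<\theta_K$.

Apply Proposition 2, using (a) when $s^2<2T\log K$ and (b) otherwise. By (6), in either case

$$M\le C\,\frac{n+\log K}{s^2+T\log K}.$$

By (7), $u_k(s^2+T\log K)\ge c\,\theta_K/K$. Hence (9) gives

$$e^{\Psi(2\lambda_n)}\le C\,\frac{2\lambda_n}{\theta_K}K(n+\log K)\le CK(n+\log K).\qquad∎$$

## 5. Theoretical Connections

### 5.1 Choosing the prototype dimension

Let $n_T=\#\{j:\lambda_j\ge T/2\}$, which is infinite when $T=0$.

**Corollary 1** (Dimension rule). *Fix a power law of exponent $b>1$. Uniformly over $T\ge0$ and over optimal banks,*

$$d(P)\le n(P)\le\Big(2^{1/b}\,\frac{2(b+1)}{b^2}+o(1)\Big)\log K\qquad(K\to\infty). \tag{15}$$

*Moreover, $d(P)\asymp\min(\log K,n_T)$ whenever this minimum is large enough. The threshold and the implied constants depend only on the spectrum.*

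*Proof.* Combining (14) with (4) for $\alpha=2$ gives (15). Theorem 2 also gives $n(P)\le n_T$.

For the lower bound, put $\ell=\min(\lfloor\log K\rfloor,n_T)$ and $K'=\lfloor e^\ell\rfloor$. Take an optimal hard bank of size $K'$. Form a bank of size $K$ by repeating each prototype at least $K/(2K')$ times, and share each cell equally among its copies. Since $T\le2\lambda_\ell$, Fact 1(iii) gives

$$\mathcal F_T(P)+T\log K\le O(\ell\lambda_\ell)+T\log(2K')=O(\ell\lambda_\ell).$$

The left side is at least $\mathcal F_0(P)$. By the optimality of principal subspaces, $\mathcal F_0(P)\ge\sum_{j>d(P)}\lambda_j$.

By Karamata's theorem, $\sum_{j>\delta\ell}\lambda_j\sim\delta^{1-b}\ell\lambda_\ell/(b-1)$ for each fixed $\delta>0$. Since $b>1$, a small enough $\delta$ forces $d(P)>\delta\ell$ for all large $\ell$. ∎

**Remark 3.** Projecting the embeddings onto as many leading principal directions as the right side of (15) leaves the set of optimal banks exactly unchanged. Further prototype dimensions give no improvement in (2).

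### 5.2 The critical dimension conjecture

**Theorem 3** (Critical dimension). *Fix a power law of exponent $b>1$. For each $K$, let $d_K$ be the dimension of any optimal bank at $T=0$. Then, with an absolute constant $c>0$,*

$$\frac2b+\frac c{b^2}\le\liminf_{K\to\infty}\frac{d_K}{\log K}\le\limsup_{K\to\infty}\frac{d_K}{\log K}\le2^{1/b}\,\frac{2(b+1)}{b^2}\le\frac2b+\frac6{b^2}.$$

*In particular, conjecture (1) fails for every $b>1$.*

*Proof.* The upper bounds follow from (15) and $2^{1/b}\le1+1/b$. The lower bound is proved in Appendix A. ∎

**Remark 4.** For Brownian motion, all limit points of $d_K/\log K$ lie in $(1,\,3/\sqrt2\,]$.

## 6. Comparison with Related Results

**Principal subspaces.** The theorems of Tarpey, Li and Flury [6] and of Luschgy and Pagès [7] identify the span of an optimal bank once its dimension is known. Later work [8, 9] gives logarithmic lower bounds with constants at most $2/b$. It also shows that about $(2/b)\log K$ dimensions suffice for *asymptotically* optimal distortion. Theorems 2 and 3 concern exact minimisers.

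**Local behaviour of quantizers.** Comparing the gain from inserting a point with the cost of deleting one is an established method, notably in the micro–macro inequalities of Graf, Luschgy and Pagès [12]. Theorem 1 and Appendix A use this idea. Proposition 1 makes the constants independent of dimension. The qualitative fact that optimal hard quantizers use every code is classical [11] and is revisited in [18].

**Deterministic annealing.** The splitting threshold $T=2\lambda$ goes back to Rose, Gurewitz and Fox [13], and the first bound in (14) is of that type. For $T>2\lambda_1$ it forces every prototype to the mean. A guarantee against collapse of the kind sought in [1] therefore cannot hold at all temperatures under stop-gradient training. The second bound in (14) remains effective as $T\to0$.

**Self-regularisation.** With free mixture weights, likelihood maximisers for a finite sample have few atoms [19, 20]. Those results bound the number of distinct prototypes in terms of the sample size. Here the law is known, all $K$ prototypes may be distinct, and the quantity bounded is their rank.

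## 7. Discussion

### 7.1 Why water-filling gives the wrong constant

The following explanation is heuristic. Water-filling describes typical embeddings, and these determine the distortion. The dimension of the bank also depends on atypical cells, since one prototype is enough to add a direction. Cells near the mean are smaller than typical ones, so they begin to resolve weak directions earlier. Appendix A detects this effect by testing the bank on a slightly contracted Gaussian law.

### 7.2 Limitations

**The model.** The encoder is fixed, the embeddings are Gaussian, and the loss is a population loss. For a finite sample, coordinates need not vanish exactly.

**The objective.** At positive temperature the results concern $\mathcal F_T$. They do not cover $\mathcal L_q$ differentiated through its assignments.

**The constants.** The proof of Theorem 3 gives $c=2^{-57}$, with no attempt at optimisation. It says nothing about the bank sizes reached in numerical work.

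## 8. Conclusions

### What has been established

Optimal Gaussian banks use every prototype and, at low temperature, keep the prototypes apart. They also lie exactly in a leading principal subspace, whose dimension is of order $\min(\log K,n_T)$ for power-law spectra. At zero temperature this confirms the logarithmic growth predicted by Luschgy and Pagès, while Theorem 3 refutes their constant.

### Primary open problem

It is not determined here whether $d_K/\log K$ converges, or what its limit would be.

## Appendix A. Proof of the Lower Bound in Theorem 3

The argument shows that a bank with too few dimensions must quantize a contracted Gaussian law very well, and that it has too few prototypes near the mean to do so. The changes of measure are those of classical rate–distortion theory [17].

**Setting.** Write $d=d_K$. The optimal distortion tends to zero, so $d\to\infty$. By Fact 1(ii), choose the eigenbasis so that the bank spans $\mathbb R^d$. Rescale so that $\lambda_{d+1}=1$. From now on $\mu$ denotes the marginal law on $\mathbb R^d$, and $\xi$ is a standard Gaussian vector there, with density $\varphi$.

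For $j\le d$ put $a_j=1/\lambda_j\in(0,1]$, and define

$$A(z)=\sum_ja_jz_j^2,\qquad D(z)=\min_k\|z-p_k\|^2,$$

$$R=\frac12\sum_j\log\frac1{a_j},\qquad \rho=1-\frac1d\sum_ja_j.$$

The function $\sqrt A$ is 1-Lipschitz. For every $p\in\mathbb R^d$, the density of $\mu$ is

$$f(z)=e^{-R}(2\pi)^{-d/2}e^{-A(z)/2}=\varphi(z-p)\,e^{-R+(\|z-p\|^2-A(z))/2}. \tag{A.1}$$

By regular variation, the empirical law of the $a_j$ converges to the law of $U^b$, with $U$ uniform on $[0,1]$. Also $R/d\to b/2$, and the rescaled $\lambda_1$ is $d^{O(1)}$. Since $\rho\to b/(b+1)$, we may assume $\rho\ge1/2$.

Fix

$$\varepsilon=2^{-19},\qquad\eta=\varepsilon/128,\qquad\gamma_0=\varepsilon^3/2.$$

We prove $\liminf d/\log K\ge2/(b-\gamma_0)$, which is at least $2/b+2\gamma_0/b^2$. Suppose that this fails.

**Step 1: inserting a prototype outside the span.** Take an optimal bank of size $K+1$ and delete its least used prototype, whose usage is $u\le1/(K+1)$. As in the proof of Theorem 1, this costs at most $8\lambda_1u\log(1/u)\le C\lambda_1(\log K)/K$. Adding one point to an optimal bank of size $K$ can therefore gain no more than this amount.

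Let $p\in\mathbb R^d$ and $v\ge0$, and add the point $p+\sqrt{1+v}\,e_{d+1}$. Consider embeddings whose first $d$ coordinates $z$ satisfy $\|z-p\|^2\le D(z)+v$ and whose next coordinate is at least $\sqrt{1+v}$. Their squared error falls by at least 1. Independence and the Gaussian tail lower bound give

$$\mu\{z:\|z-p\|^2\le D(z)+v\}\le C\lambda_1\frac{\log K}K\sqrt{1+v}\;e^{v/2}. \tag{A.2}$$

Take $p=0$ and $v=d$. Since $f\ge e^{-R}\varphi$, the left side is at least $ce^{-R}$. Thus $\log K=O(d)$, and then $\log K\le R+d/2+o(d)$.

Together with our supposition, this lets us pass to a subsequence on which

$$\log K=R-\gamma d/2+o(d)\qquad\text{for a constant }\gamma\in[-1,\gamma_0].$$

Uniformly in $p$ and in $0\le v\le2d$, inequality (A.2) becomes

$$\mu\{z:\|z-p\|^2\le D(z)+v\}\le e^{-R+\gamma d/2+v/2+o(d)}. \tag{A.3}$$

**Step 2: contracted laws are quantized well.** For $0<t\le1$ put

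$$c_j=\max(t,a_j),\qquad \bar c=\lim\frac1d\sum_jc_j,\qquad \nu_t=\bigotimes_jN(0,c_j/a_j).$$

We claim that

$$\nu_t(D>rd)\to0\qquad\text{whenever }0<r<1\text{ and }r>\bar c+\gamma. \tag{A.4}$$

Since $c_j/a_j\ge1$, a vector with law $\nu_t$ can be written as $X=Y+\xi$, with $Y$ Gaussian and independent of $\xi$. Fix a small $\delta>0$. With probability tending to one,

$$A(X)\le(\bar c+\delta)d\qquad\text{and}\qquad\big|\|\xi\|^2-d\big|\le\delta d.$$

Let $E$ be the event that these bounds hold and $D(X)>rd$. On $E$ we have $\|X-Y\|^2\le D(X)+(1+\delta-r)d$. By (A.1), on $E$ the conditional density of $X$ given $Y$ is at most $e^{R+(\bar c-1+2\delta)d/2}f$. Applying (A.3) with $p=Y$ gives

$$\mathbb P(E\mid Y)\le e^{(\bar c+\gamma-r+3\delta)d/2+o(d)}.$$

This tends to zero for small $\delta$, which proves (A.4).

**Step 3: $\gamma$ is nonnegative.** Suppose $\gamma<0$, and choose $r$ with $1+\gamma<r<e^\gamma$. By (A.4) with $t=1$, for each fixed $\delta>0$ the set $\{D\le rd,\ A\ge(1-\delta)d\}$ has $\mu$-probability tending to one.

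This set is covered by $K$ balls, each of volume at most $(2\pi er)^{d/2}$. By (A.1), its probability is at most $e^{(\log r-\gamma+\delta)d/2+o(d)}$, which tends to zero for small $\delta$. Hence $0\le\gamma\le\gamma_0$.

It follows from Theorem 1 and Remark 1 that

$$K\le e^{R+o(d)},\qquad u_{\min}\ge e^{-R-o(d)}. \tag{A.5}$$

**Step 4: distortion at typical points.** Put $A_2(z)=\sum_ja_j^2z_j^2$, and define

$$G_0=\{|A-d|\le\eta d,\ |A_2-(1-\rho)d|\le\eta d\},\qquad G=G_0\cap\{D\le A+40\eta^2d\}.$$

We show that

$$\mu(G^c)\le e^{-\eta^2d/8+o(d)}. \tag{A.6}$$

Fact 2(iii) gives this bound for $G_0^c$. For $z\in G_0$, define $\tau$ by

$$A_2(z)+\tau\rho d=A(z)+40\eta^2d-d^{2/3}.$$

For large $d$ we have $|\tau-1|\le6\eta$, and hence $\tau-1-\log\tau\le36\eta^2$. Consider two laws for a random point $p$:

$$\pi=\bigotimes_jN\Big(0,\frac{1-a_j}{a_j}\Big),\qquad \pi_z=\bigotimes_jN\big((1-a_j)z_j,\ \tau(1-a_j)\big).$$

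Under $\pi_z$, the variable $\|z-p\|^2$ has mean $A_2(z)+\tau\rho d$ and variance $O(d)$. By Chebyshev's inequality, the ball

$$\mathcal B_z=\{p:\|z-p\|^2\le A(z)+40\eta^2d\}$$

has $\pi_z$-probability $1-o(1)$, uniformly over $z\in G_0$. Moreover,

$$\begin{aligned}
\mathrm{KL}(\pi_z\|\pi)&\le\frac12\sum_j\big(\tau a_j+a_j(1-a_j)z_j^2-1-\log(\tau a_j)\big)\\
&=R-20\eta^2d+\frac d2(\tau-1-\log\tau)+\frac{d^{2/3}}2\\
&\le R-2\eta^2d+o(d).
\end{aligned}$$

The first line is an inequality only because coordinates with $a_j=1$ contribute zero to the divergence. Since $R=O(d)$, Fact 2(iv) gives $\pi(\mathcal B_z)\ge e^{-R+2\eta^2d-o(d)}$.

If $z\in G_0\setminus G$, every $p\in\mathcal B_z$ satisfies $\|z-p\|^2\le D(z)$. Integrating (A.3) with $v=0$ against $\pi$ therefore yields

$$\mu(G_0\setminus G)\le e^{-2\eta^2d+\gamma d/2+o(d)}.$$

As $\gamma\le\gamma_0<\eta^2$, this proves (A.6).

**Step 5: few prototypes lie near the mean.** Call $p_k$ *inner* if $A(p_k)\le(\rho-16\eta)d$, and *outer* otherwise.

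For an inner prototype, $\mathbb EA(p_k+\xi)\le(1-16\eta)d$. Apply Fact 2(ii) to $\sqrt A$, using $\sqrt{1-\eta}-\sqrt{1-16\eta}\ge15\eta/2$. This gives

$$\mathbb P\big(A(p_k+\xi)\ge(1-\eta)d\big)\le e^{-28\eta^2d}.$$

On $W_k\cap G$ we have $A\ge(1-\eta)d$, and (A.1) gives $f(z)\le e^{-R+20\eta^2d}\varphi(z-p_k)$. Hence $\mu(W_k\cap G)\le e^{-R-8\eta^2d}$.

By (A.5), for large $d$ at least half the mass of every inner cell lies in $G^c$. The cells are disjoint, so the number of inner prototypes satisfies

$$K_{\rm in}\le\frac{2\mu(G^c)}{u_{\min}}\le e^{R-\eta^2d/8+o(d)}. \tag{A.7}$$

**Step 6: the contradiction.** Take $t=1-\varepsilon$ in Step 2. The proportion of indices with $a_j>t$ tends to $1-t^{1/b}<\varepsilon$, so $t\le\bar c\le t+\varepsilon^2$.

Put $r=\bar c+\varepsilon^3$. Then $r>\bar c+\gamma$ and $1-r\ge3\varepsilon/4$. By (A.4) and the law of large numbers, the set

$$E_*=\Big\{z:\ D(z)\le rd,\ \ A(z)\le rd,\ \ \sum_j\frac{a_jz_j^2}{c_j}\ge(1-\varepsilon^3)d\Big\}$$

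satisfies $\nu_t(E_*)\to1$.

On $W_k\cap E_*$, the ratio of the density of $\nu_t$ to that of $N(p_k,rI)$ is at most

$$\exp\Big(-R+\frac12\sum_j\log\frac r{c_j}+\frac{\varepsilon^3d}2\Big).$$

Use $\log(r/t)\le r/t-1$, and $x-1-\log x\le(x-1)^2/2$ for $x\ge1$. For large $d$,

$$\frac1d\sum_j\log\frac r{c_j}\le\frac{\varepsilon^3}t+\frac1d\sum_j\Big(\frac{c_j}t-1-\log\frac{c_j}t\Big)+o(1)\le\frac{\varepsilon^3}t+\frac{\varepsilon^3}{2t^2}+o(1)\le2\varepsilon^3.$$

Therefore

$$\nu_t(W_k\cap E_*)\le e^{-R+2\varepsilon^3d}\ \mathbb P\big(A(p_k+\sqrt r\,\xi)\le rd\big). \tag{A.8}$$

For an outer prototype, $16\eta=\varepsilon/8$ and $\rho\ge1/2$ give

$$\mathbb EA(p_k+\sqrt r\,\xi)\ge\big(r+\rho(1-r)-\varepsilon/8\big)d\ge(r+\varepsilon/4)d.$$

The variable $\sqrt{A(p_k+\sqrt r\,\xi)}$ is 1-Lipschitz in $\xi$, so its variance is at most 1. Its mean is thus at least

$$\sqrt{(r+\varepsilon/4)d-1}\ \ge\ \sqrt{rd}+\varepsilon\sqrt d/8-o(1).$$

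By Fact 2(ii), the probability in (A.8) is at most $e^{-\varepsilon^2d/128+o(d)}$ for every outer prototype. For inner prototypes we bound it by 1. Summing (A.8) over all cells, with (A.5) and (A.7), gives

$$\nu_t(E_*)\le e^{2\varepsilon^3d+o(d)}\big(e^{-\eta^2d/8}+e^{-\varepsilon^2d/128}\big).$$

Since $2\varepsilon^3=2^{-18}\varepsilon^2$ and $\eta^2/8=2^{-17}\varepsilon^2$, the right side tends to zero. This contradicts $\nu_t(E_*)\to1$. ∎

## Appendix B. Notation

| Symbol | Meaning |
|---|---|
| $K$, $m$, $T$ | bank size, embedding dimension, temperature |
| $\lambda_j$, $b$ | covariance eigenvalues, power-law exponent |
| $p_k$, $q_k$, $u_k$, $W_k$ | prototype, assignment, usage, Voronoi cell |
| $\mathcal F_T$ | free energy |
| $\mathcal S(P)$, $d(P)$, $n(P)$ | separation, dimension, depth |
| $\Psi$, $\theta_K$ | cost of variance reduction, resolution level |
| $d_K$, $n_T$ | critical dimension, number of eigenvalues at least $T/2$ |
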